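# The Token Cost of Distinguishing Dynamical Systems Through an Unknown Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Responses of a large language model (LLM) can be classified by fitting one dynamical system (DS) to the token embeddings of each class. Such classifiers sometimes survive a change of embedding model. We determine how many tokens this transfer requires when the map between the embeddings is linear but unknown. After whitening, the task is to distinguish two stationary Gaussian processes in $\mathbb R^d$ seen through an unknown orthogonal matrix. For **every** stable, well-conditioned pair, we give an explicit length $\Lambda$, computed from traces of products of autocovariances, such that the optimal number of tokens $L^*$ satisfies
$$\min(L^*,d)=\Theta(\min(\Lambda,d)).$$
No logarithmic factor is lost. Below this length every classifier is close to chance. Above it, for $\Lambda$ up to a constant fraction of $d$, an explicit classifier has exponentially small error. Among well-separated systems with identical marginals, normal dynamics transfer with $O(1)$ tokens and each rate $d^{1-1/r}$ occurs. Generic dynamics need $\Theta(d)$ tokens, as many as it takes to refit the operator, although two tokens suffice when the map is known.

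## 1 Introduction

Wilson and Akrout (2026) detect hallucinations by fitting Koopman matrices $A_c$ and $A_h$ to correct and hallucinated responses and comparing prediction residuals. They found that matrices fitted on one embedding can beat chance on another. Akrout and Wilson (2026) model the task as a test between two Gaussian linear DSs. They attribute the transfer to a well-conditioned linear map $T$ between the embeddings.

The existence of such a map cannot be the whole explanation, because the classifier is not given $T$. Take $A_c=\operatorname{diag}(a,-a)=-A_h$ with $0<a<1$ and equal isotropic noise, and let $T$ exchange the two coordinates. This isometry exchanges the classes, so the accuracies of any rule before and after the change sum to one. In particular, the accuracy bound in Result 3 of that paper cannot hold for every $T$ as stated. Three questions remain:

i) *When is transfer impossible?* Which differences between two DSs are hidden from every classifier that does not know the map?

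ii) *How many tokens does the best classifier need?* What replaces the residual score and its discriminability?

iii) *Which dynamics transfer cheaply?* When does transfer take fewer tokens than fitting a new model?

Our contributions answer these questions in the Gaussian model.

- **Result 1 (Impossibility of early transfer).** With fewer than a constant times $\min(\Lambda,d)$ tokens, no classifier does appreciably better than guessing.
- **Result 2 (Separability without alignment).** When $\Lambda$ is at most a constant times $d$, inner products between tokens give error $2e^{-\Omega(L/\Lambda)}$ from $L$ tokens. The two results match for each individual pair of systems.
- **Result 3 (Transferable dynamics).** Normal, block-structured and generic operators need $O(1)$, $\Theta(d^{1-1/r})$ and $\Theta(d)$ tokens respectively. The integer $r$ counts alternations between forward and backward time.

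*Notation.* We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the operator, Frobenius and Schatten norms of a matrix. On arrays of coefficients, $\|\cdot\|_p$ is the $\ell^p$ norm. The constant $C$ may change from line to line. Unless stated otherwise, constants depend only on the parameters $\kappa,\rho$ of Assumption 1.

## 2 Prior work

**Comparing dynamics across representations.** Ostrow et al. (2023) compare fitted linear dynamics by their distance up to orthogonal similarity. Deng et al. (2026) show experimentally that relations between tokens carry hallucination signals across models. Algebraically, two real matrices are orthogonally similar exactly when all words in the matrix and its transpose have equal traces (Specht, 1940; Pearcy, 1962). Our results give the statistical counterpart of this theorem: they say how long a trajectory must be for a difference of traces to become visible.

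**Rotation-invariant inference.** For independent samples, cycle statistics estimate the $k$th spectral moment of a covariance from $O_k(d^{1-2/k})$ observations (Kong and Valiant, 2017; see also Li et al., 2014). Our classifier adapts that idea to lagged, dependent data.

Thresholds for distinguishing a Wishart matrix from a Gaussian matrix are known (Bubeck et al., 2016; Brennan et al., 2024). Chételat and Wells (2019) use Fourier analysis to approximate Wishart laws in a sequence of regimes. Moment matching has recently given tight or nearly tight worst-case lower bounds for sketching Schatten norms (Yang, 2026) and for quantum spectrum estimation (Fanizza et al., 2026; Wang, 2026).

Those moment-matching bounds compare spectra. A DS is not determined up to rotation by its eigenvalues or singular values, and its invariants are noncommutative. Our lower bound treats an arbitrary given pair, with no exact matching of moments and no path between the two systems. It extracts a common Wishart summand from the two Gram matrices and bounds the ratio of their Laplace transforms in a Bergman space.

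## 3 Problem setup and outline

### 3.1 Dynamical systems for classification

Under hypothesis $\mathcal H_i$, $i\in\{c,h\}$, the embeddings form a centered stationary Gaussian process $(z_t)$ in $\mathbb R^d$. Write $R_i(j)=\mathbb E[z_{t+j}z_t^\top]$, and let $\Gamma_i$ be the covariance of $(z_1,\dots,z_L)$.

**Assumption 1 (Stability and conditioning).** There are $\kappa\ge1$ and $\rho\in(0,1)$ such that $\|R_i(j)\|\le\kappa\rho^{|j|}$ for all $j$, and $\Gamma_i\succeq\kappa^{-1}I$ for all $L$.

It follows that $\Gamma_i\preceq MI$, where $M=\kappa(1+\rho)/(1-\rho)$. The assumption covers stable linear DSs with nondegenerate noise, including those in which only some coordinates of a lifted state are observed.

Our main example is the **whitened DS**
$$z_{t+1}=A_iz_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,I-A_iA_i^\top),\qquad\|A_i\|\le\rho. \tag{1}$$
Both classes have marginal $\mathcal N(0,I)$, so only dynamics can separate them. Here $R_i(j)=A_i^j$ and $R_i(-j)=(A_i^\top)^j$ for $j\ge0$. The Markov form of the density gives $\Gamma_i^{-1}\preceq\frac2{1-\rho}I$, so Assumption 1 holds with $\kappa=2/(1-\rho)$.

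### 3.2 Transfer as a hypothesis testing problem

Suppose the new embedding is $Tz_t$, with $T$ invertible and unknown. We allow the classifier to whiten each embedding by its pooled token covariance. If that covariance is $G$ in the old embedding, the whitened coordinates are related by $(TGT^\top)^{-1/2}TG^{1/2}$. This matrix is orthogonal, and every orthogonal matrix is consistent with the two covariances.

**Assumption 2 (Unknown alignment).** The classifier knows both processes and observes $y_t=Oz_t$ for $1\le t\le L$, where $O$ is an unknown orthogonal matrix.

Taking the infimum over possibly randomized classifiers $\psi$, define
$$\operatorname{err}(L)=\inf_\psi\ \sup_{i,O}\ \mathbb P_{i,O}\big(\psi(y_1,\dots,y_L)\ne i\big),\qquad L^*=\min\{L:\operatorname{err}(L)\le\tfrac14\}.$$
The minimum of the empty set is $\infty$.

### 3.3 Outline

Section 4 defines $\Lambda$. Sections 5 and 6 give the matching bounds, and Section 7 evaluates them. All proofs are in the appendices.

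## 4 The alignment-free discriminability

**Definition 1.** For a vector of lags $\mathbf j\in\mathbb Z^k$, put
$$\Delta(\mathbf j)=\operatorname{tr}\big[R_c(j_1)\cdots R_c(j_k)\big]-\operatorname{tr}\big[R_h(j_1)\cdots R_h(j_k)\big].$$
The *discriminability of order $k$* and the *transfer length* are
$$D_k(L)=\Big(\frac Ld\Big)^k\sum_{\|\mathbf j\|_\infty<L}\Delta(\mathbf j)^2,\qquad \Lambda=\min\{L\ge1: D_k(L)\ge1\text{ for some }k\ge1\}.$$

Rotating either process leaves these quantities unchanged. Each factor $R(j)$ in a trace has to be estimated from the response, and it costs a factor $d/L$ in variance. For a whitened DS, a whole power $A^j$ is a single factor. The cost of a word therefore depends on how often it switches between $A$ and $A^\top$, that is, between forward and backward time.

Since $|\Delta(\mathbf j)|\le2d\kappa^k\rho^{\|\mathbf j\|_1}$, there is a constant $C_0$ such that
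$$D_k(L)\le d^2(C_0L/d)^k. \tag{2}$$
Directly from the definition,
$$D_k(L)\le(L/L')^kD_k(L')\qquad(L\le L'). \tag{3}$$

## 5 Impossibility of transfer from short responses

**Result 1 (Impossibility of early transfer).** Under Assumptions 1 and 2, for every $\delta>0$ there is $c_1=c_1(\delta,\kappa,\rho)>0$ such that
$$L\le c_1\min(\Lambda,d)\quad\Longrightarrow\quad\operatorname{err}(L)\ge\tfrac12-\delta.$$
The same bound holds for the average error when the class is uniform and $O$ is Haar distributed.

*Proof.* See Appendix A.

The difficulty is that neither hypothesis need be close to white noise or to another simple reference law. The two rotation mixtures must be compared directly, using only the differences of their traces.

## 6 Exponential separability without alignment

**Result 2 (Separability without alignment).** Under Assumptions 1 and 2, there is $c_2=c_2(\kappa,\rho)>0$ such that, if $\Lambda\le c_2d$, then for every $L$,
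$$\operatorname{err}(L)\le2\exp(-c_2L/\Lambda).$$
The classifier uses only the inner products $\langle y_s,y_t\rangle$.

*Proof.* See Appendix B.

**Corollary 1 (Optimal sequence length).** For every pair satisfying Assumption 1,
$$C^{-1}\min(\Lambda,d)\le\min(L^*,d)\le C\min(\Lambda,d).$$
For whitened DSs, let $\operatorname{dist}=\min_O\|A_c-OA_hO^\top\|_F$. Then $L^*\le Cd^2/\operatorname{dist}^2$. In particular, if $\operatorname{dist}\ge\alpha\sqrt d$, then $L^*=\Theta(\min(\Lambda,d))$, with constants depending only on $\alpha$ and $\rho$.

*Proof.* See Appendix C.

The bound $Cd^2/\operatorname{dist}^2$ comes from refitting the whole operator on the response. It is the baseline that transfer should improve on.

## 7 Which dynamics generalize across embeddings

An *$r$-block word* in a matrix $B$ is a product $B^{a_1}(B^\top)^{b_1}\cdots B^{a_r}(B^\top)^{b_r}$ with nonnegative integer exponents.

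**Result 3 (Transferable dynamics).** Consider the whitened DSs (1).

**(a) Normal dynamics.** If $A_c,A_h$ are normal and $\operatorname{dist}\ge\alpha\sqrt d$, then $L^*\le C(\alpha,\rho)$ in every dimension.

**(b) The hierarchy.** Let $A_i=B_i\otimes I$, where $B_c,B_h$ are fixed matrices of the same size that are not orthogonally similar. Let $r\ge1$ be the least integer for which some $r$-block word has different traces at $B_c$ and $B_h$. Then, as $d\to\infty$,
$$L^*=\Theta\big(d^{1-1/r}\big),$$
with constants depending on $B_c,B_h$. Every $r\ge1$ occurs.

**(c) Generic dynamics.** Let $A_c,A_h$ be independent matrices with i.i.d. $\mathcal N(0,\rho^2/(9d))$ entries, conditioned to have norm at most $\rho$. For every $\beta>0$ and all large $d$, with probability at least $1-\beta$,
$$L^*=\Theta(d),$$
with constants depending on $\beta,\rho$. On the same event, two tokens give error $O(1/d)$ if $O$ is known.

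*Proof.* See Appendix D.

In all three cases the embeddings are related by an exact isometry, and the discriminability $\|A_c-A_h\|_F^2$ of Akrout and Wilson (2026) has order $d$. Neither fact determines the cost of transfer.

## 8 Conclusion

Up to the embedding dimension, the number of tokens needed to distinguish two stable Gaussian DSs without alignment is determined, within constant factors, by one explicit quantity. Cheap transfer requires a difference in traces with few reversals of time. For generic pairs, no method improves on refitting by more than a constant factor.

**Limitations and future directions.** We assume centered Gaussian processes, known class models and an exactly linear change of embedding. Side information that could reveal the alignment, such as paired tokens or further trajectories, is excluded. The constants deteriorate as $\rho\to1$, and direct evaluation of the order-$k$ statistic takes time $d^{O(k)}$. For pairs that need far more than $d$ tokens, we do not determine the exact order. We have not measured $D_k$ on real embeddings.

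## References

- M. Akrout, D. Wilson (2026). Guarantees on dynamical system distinguishability for LLM token generation. arXiv:2607.28667.
- S. Bobkov, F. Götze (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- S. Bobkov, M. Ledoux (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10.
- M. Brennan, G. Bresler, B. Huang (2024). Threshold for detecting high dimensional geometry in anisotropic random geometric graphs. *Random Struct. Algorithms* 64.
- S. Bubeck, J. Ding, R. Eldan, M. Rácz (2016). Testing for high-dimensional geometry in random graphs. *Random Struct. Algorithms* 49.
- W.-K. Chen, N. Dafnis, G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.
- D. Chételat, M. Wells (2019). The middle-scale asymptotics of Wishart matrices. *Ann. Statist.* 47.
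- Y. Deng, Z. Fang, G. Pang, S. Li, L. Chen (2026). CHORD: Cross-model hallucination detection via relational graph discrimination. arXiv:2610.38314.
- M. Fanizza, R. O'Donnell, C. Wadhwa (2026). Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.
- J. Faraut, A. Korányi (1990). Function spaces and reproducing kernels on bounded symmetric domains. *J. Funct. Anal.* 88.
- W. Kong, G. Valiant (2017). Spectrum estimation from samples. *Ann. Statist.* 45.
- Y. Li, H. Nguyen, D. Woodruff (2014). On sketching matrix norms and the top singular vector. *SODA*.
- M. Ostrow, A. Eisen, L. Kozachkov, I. Fiete (2023). Beyond geometry: Comparing the temporal structure of computation in neural circuits with dynamical similarity analysis. *NeurIPS*.
- C. Pearcy (1962). A complete set of unitary invariants for operators generating finite W\*-algebras of type I. *Pacific J. Math.* 12.
- W. Specht (1940). Zur Theorie der Matrizen II. *Jahresber. DMV* 50.
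- E. Stein, G. Weiss (1971). *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton.
- S. Szarek (1982). Nets of Grassmann manifold and orthogonal group. *Proc. Research Workshop on Banach Space Theory*.
- Q. Wang (2026). A unified complexity framework for quantum property testing. arXiv:2608.02600.
- D. Wilson, M. Akrout (2026). Low-cost black-box detection of LLM hallucinations via dynamical system prediction. arXiv:2605.05134.
- L. F. Yang (2026). Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247.

# Appendices

## Appendix A: Proof of impossibility of early transfer

Let $Y=[z_1\cdots z_L]$, and let $P_i$ be the law of $W=Y^\top Y$ under $\mathcal H_i$. For Haar $O$, the conditional law of $OY$ given $W$ does not depend on $i$. The average error is therefore at least $\frac12(1-\operatorname{TV}(P_c,P_h))$.

If Result 1 failed, then (3) would give a sequence of instances with
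$$\varepsilon\to0,\qquad L\le\varepsilon d,\qquad D_k(L)\le\varepsilon^k\quad\text{for all }k, \tag{4}$$
along which $\operatorname{TV}(P_c,P_h)$ stays away from zero. (Use $L'=\Lambda-1$, or $L'\to\infty$ if $\Lambda=\infty$.) We show that the total variation tends to zero along a subsequence. All limits below refer to this sequence, along which $d\to\infty$.

Multiply the processes by $\sqrt\kappa$ and rename $M$ and $\varepsilon$, so that $I\preceq\Gamma_i\preceq MI$. Increasing $\varepsilon$, we may also assume $\varepsilon\ge d^{-1/10}$. Put $E_i=\Gamma_i-I\succeq0$ and $n=d-L$.

### A.1 A common Wishart summand

Write $Y=Y_0+Y_1$ with independent Gaussian terms, where $Y_0$ is standard and $Y_1$ has covariance $E_i$. Conditionally on $Y_1$, rotate $\mathbb R^d$ so that the last $n$ rows of $Y_1$ vanish. The corresponding rows of $Y$ are standard Gaussian and independent of the others. Hence
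$$P_i=q*\nu_i, \tag{5}$$
where $q$ is the $L\times L$ Wishart density with $n$ degrees of freedom and identity scale, and $\nu_i$ is a probability measure.

For $H=X+\mathrm i\Xi$ with $X,\Xi$ real symmetric, write $\hat f(H)=\int e^{\operatorname{tr}(HW)/2}f(W)\,dW$. Then
$$\hat q(H)=\det(I-H)^{-n/2},\qquad\hat P_i(H)=\det(I-\Gamma_iH)^{-1/2}.$$
An $L\times L$ matrix next to $\Gamma_i$ or $E_i$ is understood to be tensored with $I_d$. Set
$$Z=H(I-H)^{-1},\qquad\Phi(Z)=\tfrac12\log\det(I-E_hZ)-\tfrac12\log\det(I-E_cZ),\qquad\Phi(0)=0.$$
Since $I-\Gamma_iH=(I-E_iZ)(I-H)$, we have
$$\hat P_c(H)=e^{\Phi(Z)}\hat P_h(H)\qquad\text{for }H=\mathrm i\Xi. \tag{6}$$

Let $\Omega$ be the convex set of complex symmetric $Z$ with $\operatorname{Re}Z\prec I/(2M)$. On $\Omega$, the matrix $I-E_i^{1/2}ZE_i^{1/2}$ has Hermitian part at least $I/2$, so its inverse has norm at most 2. Thus $\Phi$ is holomorphic on $\Omega$, and differentiation gives
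$$|D\Phi(Z)[U]|\le2Md\|U\|_1,\qquad|D^2\Phi(Z)[U,V]|\le4M^2d\|U\|_F\|V\|_F. \tag{7}$$
Norms of derivatives below are taken with respect to $\|\cdot\|_F$.

### A.2 From Laplace transforms to total variation

Let $b=n/2-L-1$, which is eventually at least $d/4$. Let $\mu$ be the probability measure on complex symmetric matrices with $\|Z\|<1$ whose density is proportional to $\det(I-ZZ^*)^b$.

We have $I-ZZ^*=(I-H)^{-1}(I-2X)(I-H^*)^{-1}$, and the real Jacobian of $H\mapsto Z$ is $|\det(I-H)|^{-2(L+1)}$. In the variable $H$, therefore,
$$d\mu\propto|\hat q(H)|^2\det(I-2X)^b\,dX\,d\Xi,\qquad X\prec I/2. \tag{8}$$

The potential of $\mu$ is $b\sum_{l\ge1}\|Z\|_{2l}^{2l}/l$, whose Hessian is at least $2b\ge d/2$. So $\mu$ satisfies a logarithmic Sobolev inequality (Bobkov and Ledoux, 2000). For real Lipschitz $f$ this gives
$$\operatorname{Var}f\le\tfrac2d\mathbb E\|\nabla f\|^2,\qquad\mu(|f-\mathbb Ef|>t)\le2e^{-dt^2/(4\operatorname{Lip}(f)^2)},\qquad\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{2\|\nabla f\|^2/d}. \tag{9}$$
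The last inequality is due to Bobkov and Götze (1999). Applying the second to $\operatorname{Re}v^\top Zv$ over a net of unit vectors $v\in\mathbb C^L$ shows that $\|Z\|=O_P(\sqrt{L/d})$ under $\mu$.

**Lemma 1 (Strip inequality).** Suppose $0<w\le1/10$ and $w^2d/L\to\infty$. Eventually the following holds for every bounded holomorphic function $\varphi$ on $\{\|X\|<2w\}$. There is $g\in L^1$ with $\hat g=\varphi\hat q$ on $\{X=0\}$ and
$$\|g\|_{L^1}^2\le4\,\mathbb E_\mu\big[|\varphi(H)|^2\mathbf 1_{\|X\|\le w}\big].$$

*Proof.* The $L^2$ norms of $(\varphi\hat q)(X+\mathrm i\,\cdot)$ are uniformly bounded over $\|X\|<2w$. By the Paley–Wiener theorem for tubes (Stein and Weiss, 1971, Chapter III), these functions are the Fourier transforms of $e^{\operatorname{tr}(XW)/2}g(W)$ for a single function $g$.

Put $n'=n-L-1$, so that $q(W)\propto(\det W)^{n'/2}e^{-\operatorname{tr}W/2}$. The Wishart integral gives a constant $a$ such that
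$$a\int_{X\prec I/2}e^{\operatorname{tr}XW}\det(I-2X)^b\,dX=\frac1{q(W)}\qquad(W\succ0).$$
For every real symmetric $W$, let $\omega(W)$ be the left side with the integral restricted to $\|X\|\le w$. Plancherel's identity for each $X$, together with (8), yields
$$\int|g|^2\omega\,dW=\mathbb E_\mu\big[|\varphi|^2\mathbf 1_{\|X\|\le w}\big].$$
The constant here is 1, as one sees by taking $g=q$ and integrating over all $X\prec I/2$. By Cauchy–Schwarz, it remains to prove $\int1/\omega\le4$.

*A pointwise bound.* Let $\bar W$ be $W$ with its eigenvalues clipped to $[n'(1-w),n'(1+w)]$. Put $\bar X=(I-n'\bar W^{-1})/2$. Then
$$\|\bar X\|\le0.6w,\qquad\operatorname{tr}\bar X(W-\bar W)\ge\tfrac{w}{2.2}\|W-\bar W\|_1.$$
Under the probability density $a\,q(\bar W)e^{\operatorname{tr}X\bar W}\det(I-2X)^b$, the matrix $I-2X$ is Wishart with $n'$ degrees of freedom and scale $\bar W^{-1}$. So $\|X-\bar X\|=O_P(\sqrt{L/d})$ uniformly in $\bar W$, and $\|X-\bar X\|\le w/8$ with probability at least $1/2$. Restricting the integral for $\omega$ to this event gives
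$$\frac1{\omega(W)}\le2\tilde q(W),\qquad\tilde q(W):=q(\bar W)e^{-w\|W-\bar W\|_1/4}.$$

*Integrating the bound.* Write the eigenvalues of $W$ as $n'(1+x_l)$. Under $\tilde q/\int\tilde q$, the unordered $x_l$ have density proportional to
$$\prod_{l<l'}|x_l-x_{l'}|\,\prod_le^{-n'U(x_l)}.$$
Here $U(x)=(x-\log(1+x))/2$ on $[-w,w]$, and $U$ increases outward with slope $w/4$ beyond this interval. In particular, $U(x)\ge w|x|/5$ for $|x|\ge w$, and $U(x)\le w^2/10$ for $|x|\le w/2$.

Given the other eigenvalues, $x_1$ has density proportional to $|Q(x)|e^{-n'U(x)}$ for a polynomial $Q$ of degree $L-1$. Expanding $Q$ in Legendre polynomials on $[-w/2,w/2]$ gives
$$|Q(x)|\le(C|x|/w)^L\,w^{-1}\int_{-w/2}^{w/2}|Q|\qquad(|x|\ge w).$$
The probability that some $|x_l|$ exceeds $w$ is therefore at most
$$2L\int_1^\infty(Ct)^Le^{-n'w^2t/10}\,dt\to0.$$
On the complementary event $\tilde q=q$, so that event has probability at most $1/\int\tilde q$. Hence $\int\tilde q\le2$ eventually. ∎

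### A.3 The Taylor coefficients of $\Phi$

We need a counting lemma, which is also used in Appendix B. A *necklace* consists of $s$ beads with two ends each, where a *link* joins the right end of each bead to the left end of the next, cyclically. A *gluing* $\sigma$ of two such necklaces is a bijection between their beads, together with one of the two matchings of ends for each pair of beads. The links and matched ends form closed loops. Let $\ell(\sigma)$ be their number.

**Lemma 2.** Coefficientwise in $x$, we have $\sum_\sigma x^{\ell(\sigma)}\le2s\,x(x+2)\cdots(x+2s-2)$.

*Proof.* Pulling back the links of the second necklace gives a perfect matching of the $2s$ ends of the first. This matching and the image of one end determine $\sigma$. So each matching arises at most $2s$ times.

The sum of $x^{\text{loops}}$ over all perfect matchings is the stated product, by induction. Indeed, a fixed end is matched either to its link partner, which closes a loop, or to one of $2s-2$ other ends, which merges two links. ∎

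Let $S_j$ be the $L\times L$ matrix with entries $\mathbf 1_{s-t=j}$. Then $E_i=\sum_{|j|<L}S_j\otimes(R_i(j)-\mathbf 1_{j=0}I)$. For $\|Z\|<1/M$ we have $\Phi=\sum_{k\ge1}\Phi_k$, where
$$\Phi_k(Z)=\frac{\operatorname{tr}(E_cZ)^k-\operatorname{tr}(E_hZ)^k}{2k}=\frac1{2k}\sum_{\|\mathbf j\|_\infty<L}a_k(\mathbf j)\operatorname{tr}(S_{j_1}Z\cdots S_{j_k}Z). \tag{10}$$
The coefficient $a_k(\mathbf j)$ is $\Delta(\mathbf j)$ with $R_i(0)$ replaced by $R_i(0)-I$.

Put $\theta=\varepsilon d/L\ge1$. Expanding the factors $R_i(0)-I$ writes $a_k$ as a signed sum of at most $2^k$ arrays $\Delta$ of order at most $k$. By (4), each has $\ell^2$ norm at most $\theta^{k/2}$. Also $|a_k(\mathbf j)|\le dC^k\rho^{\|\mathbf j\|_1}$. Using the first bound on $|a_k|^{3/4}$ and the second on $|a_k|^{1/4}$, we obtain
$$\|a_k\|_2\le2^k\theta^{k/2},\qquad\|a_k\|_1\le C^kd^{1/4}\theta^{k/2},\qquad\|a_k\|_1\le C^kd. \tag{11}$$

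**Lemma 3.** For $k\le\log^2d$, we have $\mathbb E_\mu|\Phi_k|^2\le(C\varepsilon)^k$ and $\mathbb E_\mu\|D\Phi_k\|^2\le d(C\varepsilon)^k$.

*Proof.* Let $G$ be complex symmetric with density proportional to $e^{-\operatorname{tr}GG^*}$. We use the following theorem of Faraut and Korányi (1990). Holomorphic polynomials of degree $k$ split into subspaces indexed by partitions $(k_1,\dots,k_L)$ of $k$. These subspaces are orthogonal both for $G$ and for $\mu$, and on each of them
$$\mathbb E|Q(G)|^2=\mathbb E_\mu|Q|^2\prod_{l=1}^L\prod_{u=0}^{k_l-1}\Big(\frac{n-l+1}2+u\Big).$$
Every factor is at least $d/4$. Hence $\mathbb E_\mu|Q|^2\le(4/d)^k\mathbb E|Q(G)|^2$ for $Q$ homogeneous of degree $k$. Since $\mathbb E\|DQ(G)\|^2=k\,\mathbb E|Q(G)|^2$, it suffices to show
$$\mathbb E|\Phi_k(G)|^2\le(C\varepsilon d)^k. \tag{12}$$

The coefficient tensor in (10) has squared Euclidean norm at most $L^k\|a_k\|_2^2\le(4\varepsilon d)^k$. Wick's formula bounds $\mathbb E|\Phi_k(G)|^2$ by $k!$ times this number, which proves (12) for $k\le4$.

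For $k\ge5$, use $\mathbb E\,G_{st}\overline{G_{uv}}=(\delta_{su}\delta_{tv}+\delta_{sv}\delta_{tu})/2$. Wick's formula becomes a sum over gluings, with the factors $G$ as beads and the shifts as links. Each loop contributes the trace of a product of shifts, which lies in $[0,L]$.

In a gluing with $k$ loops, each loop has the form $\operatorname{tr}(S_jS_{\pm j'})$, which vanishes unless $j'=\mp j$. The second lag vector is then a fixed signed permutation of the first. By Cauchy–Schwarz, such a gluing contributes at most $L^k\|a_k\|_2^2$. Applying Lemma 2, and $\prod_{l<k}(L+2l)-L^k\le k^2(L+2k)^{k-1}$, gives
$$\mathbb E|\Phi_k(G)|^2\le L^k\|a_k\|_2^2+k^2(L+2k)^{k-1}\|a_k\|_1^2.$$
If $L\ge\sqrt d$, then (11) bounds the last term by $C^kL^{k-1}d^{1/2}\theta^k\le(C\varepsilon d)^k$. If $L<\sqrt d$, it bounds that term by $C^kd^{k/2+2}\le(Cd^{9/10})^k\le(C\varepsilon d)^k$. ∎

**Lemma 4.** Let $\mathcal K\subset\Omega$ be compact and convex, and let it contain $\{\|Z\|\le r_0\}$ for a fixed $r_0>0$. Suppose $\|D^2\Phi\|\le d/100$ on $\mathcal K$. Let $\pi$ be the Frobenius projection onto $\mathcal K$. Then $\Phi(\pi Z)\to0$ in $\mu$-probability, and $\mathbb E_\mu e^{4\operatorname{Re}\Phi(\pi Z)}=O(1)$.

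*Proof.* With probability tending to one, $\|Z\|\le\min(r_0,1/(4M))$. On this event $\pi Z=Z$, and the first form of (10) gives $|\Phi_k|+\|D\Phi_k\|\le Cd^22^{-k}$. So the terms with $k>\log^2d$ sum to $o(1)$. Lemma 3 controls the other terms. Hence both $\Phi(\pi Z)$ and $\gamma(Z):=\|D\Phi(\pi Z)\|/\sqrt d$ tend to zero in probability.

The function $\gamma$ is $(\sqrt d/100)$-Lipschitz. By (9), $\mu(|\gamma-\mathbb E\gamma|>t)\le2e^{-2500t^2}$. It follows that $\mathbb E\gamma=O(1)$ and $\mathbb Ee^{32\gamma^2}=O(1)$.

Now $f=\operatorname{Re}\Phi\circ\pi$ satisfies $\|\nabla f\|\le\sqrt d\,\gamma$ almost everywhere. By (9) its variance is bounded. Since $f\to0$ in probability, $\mathbb Ef$ is bounded too. Finally, (9) gives $\mathbb Ee^{4(f-\mathbb Ef)}\le\mathbb Ee^{32\gamma^2}=O(1)$. ∎

### A.4 Completion of the proof

We will choose a width $w\le1/(20M)$ and a polynomial cutoff $\Psi(H)$, with real part bounded below on $\{\|X\|<2w\}$. They will be chosen so that both
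$$\varphi_1=e^{-\Psi}-1\qquad\text{and}\qquad\varphi_2=e^{\Phi(Z)-\Psi}-1$$
satisfy
$$\mathbb E_\mu\big[|\varphi_l|^2\mathbf 1_{\|X\|\le w}\big]\to0. \tag{13}$$

This suffices. If $\|X\|\le v\le1/2$, then $\|(I-H)^{-1}\|\le1/(1-v)$, and so
$$\|Z\|\le3,\qquad\operatorname{Re}Z\preceq2vI. \tag{14}$$
Thus $\varphi_1,\varphi_2$ are bounded and holomorphic on $\{\|X\|<2w\}$. Lemma 1 gives corresponding functions $g_1,g_2$ whose $L^1$ norms tend to zero. By (5) and (6), the measures $(q+g_1)*\nu_c$ and $(q+g_2)*\nu_h$ have the same Fourier transform $e^{-\Psi}\hat P_c$. Therefore
$$P_c-P_h=g_2*\nu_h-g_1*\nu_c,$$
and $\operatorname{TV}(P_c,P_h)\to0$.

After passing to a subsequence, one of the following two cases holds.

**Case 1: $L=d^{1-o(1)}$.** Take $w=1/(20M)$, $\Psi=0$ and
$$\mathcal K=\{\|Z\|\le3,\ \operatorname{Re}Z\preceq2wI\}.$$
Choose any sequences $Z\in\mathcal K$ and $U,V$ of unit Frobenius norm. Consider the scalar functions
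$$\zeta\mapsto d^{-1}D^2\Phi(\zeta Z)[U,V].$$
By (7), they are holomorphic and bounded by $4M^2$ on the complex $1/(10M)$-neighbourhood of $[0,1]$. By (10) and (11), the coefficient of $\zeta^{k-2}$ has modulus at most $C^kd^{-3/4}\theta^{k/2}$. This tends to zero for each fixed $k$, because $\theta=d^{o(1)}$. By Montel's theorem and the identity theorem, the values at $\zeta=1$ tend to zero.

Hence $\sup_{\mathcal K}\|D^2\Phi\|=o(d)$, and Lemma 4 applies. By (14), $\pi Z=Z$ whenever $\|X\|\le w$. So $|\varphi_2|^2\mathbf 1_{\|X\|\le w}$ tends to zero in probability and is bounded in $L^2(\mu)$. This proves (13).

**Case 2: $L\le d^{1-\eta}$ for a fixed $\eta>0$.** Take $\mathcal K=\{\|Z\|\le r_0\}$ with $r_0\le1/(4M)$. By (10) and (11), on $\mathcal K$,
$$\|D^2\Phi\|\le L\|a_2\|_2+d\sum_{k\ge3}kM^kr_0^{k-2}\le(4\varepsilon+Cr_0)d.$$
Fix $r_0$ small enough for Lemma 4 to apply. Take $w=d^{-\eta/4}$, so that $w^2d/L\to\infty$. Fix a multiple $p$ of 4 with $p\ge12/\eta$, so that $dLw^p\le1/d$.

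The projection $\pi$ clips singular values at $r_0$. On $\{\|X\|\le w\}$ we have $\|Z\|_p\le2\|H\|_p$. Applying (7) on the segment from $\pi Z$ to $Z$ gives
$$|\Phi(Z)-\Phi(\pi Z)|\le2Md\|Z-\pi Z\|_1\le2Md\,r_0^{1-p}2^p\|H\|_p^p.$$
Next expand $\operatorname{tr}(X+\mathrm i\Xi)^p$. The term without $X$ equals $\|\Xi\|_p^p$. Hölder's and Young's inequalities applied to the other terms give
$$\operatorname{Re}\operatorname{tr}H^p\ge\tfrac12\|\Xi\|_p^p-C_p\|X\|_p^p\ge2^{-p}\|H\|_p^p-C_p'\|X\|_p^p.$$
Define
$$\Psi(H)=2Md\,r_0^{1-p}4^p\operatorname{tr}H^p.$$
Its real part is bounded below on $\{\|X\|<2w\}$. On $\{\|X\|\le w\}$ we have $d\|X\|_p^p\le1/d$. So, uniformly on that set,
$$\operatorname{Re}(-\Psi)\le o(1),\qquad\operatorname{Re}(\Phi(Z)-\Psi)\le\operatorname{Re}\Phi(\pi Z)+o(1).$$
By Lemma 4, both integrands in (13) are bounded in $L^2(\mu)$.

With probability tending to one, $\|H\|\le w$. In that case $\pi Z=Z$ and $|\Psi|=O(dLw^p)=o(1)$. Both integrands therefore tend to zero in probability, and (13) follows. This proves Result 1. ∎

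## Appendix B: Proof of separability without alignment

**Lemma 5.** For each $\beta>0$ there is an integer $m=m(\beta,\kappa,\rho)$ with the following property. If $D_k(L)\ge1$ for some $k$, and $N=mL\le d$, then a test based on the Gram matrix $W$ of $N$ tokens has error at most $\beta$ under each hypothesis.

*Proof.* The Gram matrix does not depend on $O$, so take $O=I$. Each test below compares a statistic with the midpoint of two centering values, and we bound its error by Chebyshev's inequality. Since $d\ge m$, we may assume that $d$ is large.

**Orders $k=1,2$.** The variance formula for Gaussian quadratic forms gives
$$\operatorname{Var}_i\langle U,W\rangle\le2M^2d\|U\|_F^2. \tag{15}$$
Let $F=\mathbb E_cW-\mathbb E_hW$, so that $F_{st}=\Delta(s-t)$. If $\|F\|_F^2\ge8M^2d/\beta$, the statistic $\langle F,W\rangle$ suffices. This covers $k=1$, where $\|F\|_F^2\ge(N-L)d/L=(m-1)d$.

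Suppose now that $k=2$ and $\|F\|_F^2<8M^2d/\beta$. Let $K=\operatorname{Cov}_c(W)-\operatorname{Cov}_h(W)$, viewed as an operator on $N\times N$ matrices. By Wick's formula,
$$K_{st,uv}=\Delta(t-u,v-s)+\Delta(t-v,u-s).$$
Put $f_e(x)=\Delta(x,x-e)$. For $|x|,|x'|<L$, $|e|<2L$ and $4L<t\le N-4L$, the index
$$(s,t,u,v)=(t+e-x-x',\ t,\ t-x,\ t-x')$$
gives the entry $f_e(x)+f_e(x')$. These indices are distinct. Moreover,
$$\sum_{x,x'}(f_e(x)+f_e(x'))^2\ge2(2L-1)\sum_xf_e(x)^2.$$
For $m\ge16$ it follows that $\|K\|_F^2\ge NL(d/L)^2=md^2$.

Let $V=W-\mathbb E_cW$ and $Q=\langle V,KV\rangle$. For large $m$,
$$\mathbb E_cQ-\mathbb E_hQ=\|K\|_F^2-\langle F,KF\rangle\ge\tfrac12\|K\|_F^2.$$
The gradient of $Q$ with respect to the $d\times N$ data matrix $Y$ is $4Y(KV)$. We have $\mathbb E_i\|Y\|^4\le Cd^2$, because $N\le d$ and $\Gamma_i\preceq MI$. The Gaussian Poincaré inequality, Cauchy–Schwarz, hypercontractivity for quadratic polynomials and (15) now give
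$$\operatorname{Var}_iQ\le Cd\,\mathbb E_i\|KV\|_F^2\le Cd\,(2M^2d+\|F\|_F^2)\|K\|_F^2\le C_\beta d^2\|K\|_F^2.$$
The error is at most $16C_\beta/m$, which is at most $\beta$ for large $m$.

**Orders $k\ge3$.** Take $m\ge eC_0$. Then (2) implies $k\le2\log d$ and $L\ge d^{1/3}/C_0$. Put $J=\lceil\log^2d\rceil<L$, and let $u$ be the restriction of $\Delta$ to $\{\mathbf j\in\mathbb Z^k:\|\mathbf j\|_\infty\le J\}$. The omitted squares sum to at most $d^2C^k\rho^{2J}=o(1)$. Hence
$$\|u\|_2^2\ge\tfrac12(d/L)^k. \tag{16}$$

Let $\mathcal T$ consist of the tuples in $\{J+1,\dots,N-J\}^k$ whose coordinates differ pairwise by more than $J^2$. Then $|\mathcal T|\ge(N/2)^k$. With indices taken cyclically, define
$$Q=\frac1{|\mathcal T|}\sum_{\mathbf t\in\mathcal T}\sum_{\mathbf j}u(\mathbf j)\prod_{a=1}^k\langle y_{t_a},y_{t_{a+1}+j_{a+1}}\rangle,\qquad\tau_i=\sum_{\mathbf j}u(\mathbf j)\operatorname{tr}\prod_{a=1}^kR_i(j_a).$$
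Note that $\tau_c-\tau_h=\|u\|_2^2$.

The product in $Q$ is the trace of a necklace with beads $y_{t_a+j_a}y_{t_a}^\top$. Expand $\mathbb E_iQ$ and $\mathbb E_iQ^2$ by Wick's formula. A pairing of the ends contributes at most $d$ for each loop, times $\kappa\rho^{|s-t|}$ for each pair of ends at times $s,t$.

Call a pairing *bad* if a chain of pairs and beads connects two different beads of the same necklace. Along such a chain, the time differences of the pairs sum to at least $J^2-2kJ\ge J^2/2$. All bad pairings together contribute at most
$$(1+\|u\|_1)^2(4k)!\,(\kappa d)^{2k}\rho^{J^2/2}\le e^{-\log^3d}.$$

In any other pairing, $s$ beads of one necklace are glued to $s$ beads of the other, and each remaining bead has its two ends paired together. The term $s=0$ gives $\tau_i$ in $\mathbb E_iQ$ and $\tau_i^2$ in $\mathbb E_iQ^2$.

Fix $s\ge1$, the two sets of glued beads, and a gluing $\sigma$ of the resulting $s$-bead necklaces. Deleting the self-paired beads does not change the number of loops. Put $\chi(x)=\sum_{v\in\mathbb Z}\rho^{|v|+|v+x|}$. For given lag vectors $\mathbf j,\mathbf j'$, the sum of absolute values over all times is at most
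$$\kappa^{2k}d^{\ell(\sigma)}N^{2k-s}\prod_{a\text{ unglued}}\rho^{|j_a|}\prod_{a'\text{ unglued}}\rho^{|j'_{a'}|}\prod_{(a,a')\text{ glued}}\chi(j_a\pm j'_{a'}),$$
where $\sigma$ determines the signs. The three products form a matrix in $(\mathbf j,\mathbf j')$ whose row and column sums are at most $C^k$. By the Schur test, this pairing contributes at most $C^k\|u\|_2^2d^{\ell(\sigma)}N^{-s}$ to $\mathbb E_iQ^2$.

Now use Lemma 2, $N\le d$ and $|\tau_i|\le d^2C^k$. They give
$$\mathbb E_i(Q-\tau_i)^2\le1+C^k\|u\|_2^2\sum_{s=1}^k\binom ks^22s\Big(\frac{2d}N\Big)^s\le1+\Big(\frac{Cd}N\Big)^k\|u\|_2^2.$$
By (16), the error is at most $16m^{-2k}+8(C/m)^k$. This is at most $\beta$ for large $m$, uniformly in $k$. ∎

**Amplification.** We use the following inequality of Chen, Dafnis and Paouris (2015). If centered jointly Gaussian vectors $X_l$ have joint covariance at most $p$ times its block diagonal, then
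$$\mathbb E\prod_lf_l(X_l)\le\prod_l\big(\mathbb Ef_l(X_l)^p\big)^{1/p}\qquad\text{for all }f_l\ge0.$$
By Assumption 1, this applies to disjoint blocks of tokens with $p=\kappa M$.

Take $\beta=16^{-p}$ in Lemma 5, and suppose $\Lambda\le d/m$. Divide a response of length $L$ into $B=\lfloor L/(m\Lambda)\rfloor$ blocks of length $m\Lambda$, and take a majority vote of the block tests. Any given $\lceil B/2\rceil$ tests all fail with probability at most $\beta^{B/(2p)}=4^{-B}$. A union bound gives
$$\operatorname{err}(L)\le2^{-B}\le2\cdot2^{-L/(m\Lambda)}.$$
This is Result 2 with $c_2=(\log2)/m$. ∎

## Appendix C: Proof of Corollary 1

Result 1 with $\delta=1/8$ gives $L^*>c_1\min(\Lambda,d)$. If $\Lambda\le c_2d$, Result 2 gives $L^*\le C\Lambda$. Otherwise $d\le C\min(\Lambda,d)$. This proves the first claim.

For whitened DSs, let $\hat A=(L-1)^{-1}\sum_{t<L}y_{t+1}y_t^\top$. Its mean is $OA_iO^\top$. Each entry is a Gaussian quadratic form with variance at most $2M^2/(L-1)$. Choose the class whose orthogonal similarity orbit is nearer to $\hat A$. An error requires $\|\hat A-OA_iO^\top\|_F\ge\operatorname{dist}/2$, which has probability at most
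$$\frac{8M^2d^2}{(L-1)\operatorname{dist}^2}.$$
Since $\operatorname{dist}^2\le4d$, this gives $L^*\le Cd^2/\operatorname{dist}^2$. When $\operatorname{dist}\ge\alpha\sqrt d$, we get $L^*\le Cd/\alpha^2$, and the last claim follows from the first. ∎

## Appendix D: Proof of Result 3

**(a)** By Corollary 1, it suffices to bound $\Lambda$. Suppose that $\Lambda\to\infty$ along a sequence of such pairs. For each fixed $L$, eventually $D_2(L)<1$, so $|\Delta(a,-b)|/d<1/L$ for $0\le a,b<L$.

For a normal matrix, $d^{-1}\operatorname{tr}A^a(A^\top)^b$ is the moment $\int\lambda^a\bar\lambda^b$ of its eigenvalue distribution. By Stone–Weierstrass, the two eigenvalue distributions converge to the same limit along a subsequence.

Choose a grid of squares of diameter at most $\alpha/4$ that is symmetric under conjugation, has a row centered on the real axis, and has boundaries of limiting measure zero. Round each eigenvalue to the center of its square. This moves each matrix by at most $\alpha\sqrt d/4$ in Frobenius norm and keeps it real and normal.

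The multiplicities of the rounded eigenvalues differ by $o(d)$. By the real normal form, the rounded matrices are within $o(\sqrt d)$ of each other after an orthogonal conjugation. This contradicts $\operatorname{dist}\ge\alpha\sqrt d$.

**(b)** The integer $r$ is finite by the Specht–Pearcy theorem stated in Section 2. A separating word gives a fixed $\mathbf j\in\mathbb Z^{2r}$ with $|\Delta(\mathbf j)|=\Theta(d)$. Thus $\Lambda=O(d^{1-1/r})$. For $r=1$ the matching lower bound is trivial.

Let $r\ge2$. A product of $k<2r$ autocovariances has at most $2(r-1)$ cyclic changes of sign among its nonzero lags. It is therefore a cyclic rotation of an $(r-1)$-block word, and $D_k=0$. For $k\ge2r$, (2) gives $D_k(L)<1$ whenever $L<d^{1-1/r}/C_0$. So $\Lambda=\Theta(d^{1-1/r})=o(d)$, and Corollary 1 gives the claim.

To realize a given $r$, take
$$B=\begin{pmatrix}0&\operatorname{diag}(\sqrt{x_1},\dots,\sqrt{x_r})\\0&0\end{pmatrix},\qquad x_l=\frac{\rho^2}2\Big(1+\cos\frac{2\pi l+\phi}r\Big),$$
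with $\phi=0$ for $B_c$ and $\phi=\pi$ for $B_h$. Since $B^2=0$, a nonempty word with nonzero trace is a cyclic rotation of some $(BB^\top)^s$. Such a word needs $s$ blocks and has trace $\sum_lx_l^s$. Expanding the cosine in exponentials shows that this sum is independent of $\phi$ for $s<r$. For $s=r$ it is a constant plus a nonzero multiple of $\cos\phi$.

**(c)** We may assume $\beta<1$. The unconditioned matrices have norm tending to $2\rho/3$, so the conditioning event has probability tending to one. The event is convex, so the conditioned law has Poincaré constant at most $\rho^2/(9d)$.

The trace of a word of total length $l=\|\mathbf j\|_1$ has gradient of norm at most $l\rho^{l-1}\sqrt d$. Since $A_c$ and $A_h$ are independent and identically distributed,
$$\mathbb E\Delta(\mathbf j)^2\le l^2\rho^{2l},\qquad\text{and hence}\qquad\mathbb E\sum_{\mathbf j\in\mathbb Z^k}\Delta(\mathbf j)^2\le C^k.$$
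By Markov's inequality and a union bound, with probability at least $1-\beta/2$ the sum is at most $(4C/\beta)^k$ for all $k$. On this event $\Lambda\ge\beta d/(4C)$, so $L^*=\Omega(d)$ by Result 1.

The orthogonal group has an $\alpha$-net in operator norm of size at most $(C/\alpha)^{d^2/2}$ (Szarek, 1982). If $\operatorname{dist}\le\alpha\sqrt d$, then $\|A_c-OA_hO^\top\|_F\le3\alpha\sqrt d$ for some $O$ in the net. Given $A_h$ and $O$, this event has probability at most $2(C\alpha)^{d^2}$, by the bound on the Gaussian density and the volume of a Euclidean ball. For a small fixed $\alpha$, the union bound tends to zero. Thus $\operatorname{dist}\ge\alpha\sqrt d$ with probability tending to one, and Corollary 1 gives $L^*=O(d)$.

Finally, if $O$ is known, use the statistic $z_2^\top(A_c-A_h)z_1$. Its two means differ by $\|A_c-A_h\|_F^2\ge\alpha^2d$, and its variances are at most $C\|A_c-A_h\|_F^2$. Chebyshev's inequality gives error $O(1/d)$. ∎
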